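# How Much Infeasibility Does a Local Search Need in an Inventory Routing Problem?

Claude

*Autonomous unpublished manuscript*

We consider the single-vehicle inventory routing problem with the order-up-to-level policy over $H$ periods. The tabu search of Archetti, Bertazzi, Hertz, and Speranza inserts and removes visits. It never lets a customer run out, but it may overload the vehicle and create a stockout at the supplier. We ask how large these two violations must become if such moves are to connect any two feasible solutions. Let $U$ be the largest customer capacity. We prove that an overload of $9U/2$ always suffices, whatever the horizon and the number of customers. The supplier stockout needed in the worst case is $\Theta(UH^{1/3})$, and it can be attained with an overload of the same order. The two optima are incompatible: if the overload is limited to $KU$ for a fixed $K\ge 9/2$, the worst-case stockout is $\Theta(UH)$. The results concern the existence of sequences of moves, regardless of their length and cost.

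*Key words:* inventory routing problem; tabu search; reconfiguration; Borsuk–Ulam theorem; discrepancy

## 1. Introduction

Many routing heuristics accept infeasible solutions at a penalty, because the feasible solutions alone may be poorly connected (see, e.g., Gendreau et al. 1994). The benefit has been studied experimentally, for instance by Vidal et al. (2015). For an inventory routing problem (IRP), Archetti et al. (2012) proposed the heuristic HAIR, which relaxes the vehicle capacity and the availability of the product at the supplier. Under the order-up-to-level (OU) policy, every visit fills the customer completely. Quantities cannot be adjusted gradually, and removing a visit transfers its load to the next one. It is therefore not clear how far from feasibility the search must be allowed to go.

Related questions have been studied for subset sum (Ito and Demaine 2014) and bin packing (Kam et al. 2024), but we know of no earlier study for the IRP. A general approach is to switch the customers one at a time from their first schedule to their second. With the Steinitz lemma (Grinberg and Sevast'yanov 1980), this gives violations $O(UH)$, where $U$ is the largest customer capacity and $H$ is the horizon. We show that no method restricted to these two schedules can guarantee a supplier stockout below order $U\sqrt H$.

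In this paper, we let a customer change schedule within the horizon, and we determine the worst-case violations under the OU policy up to constant factors. The vehicle needs an overload of order $U$. The supplier needs a stockout of order $UH^{1/3}$, which rises to order $UH$ if the overload is limited to $KU$ for a fixed $K\ge 9/2$. The upper bounds use only insertions and removals of single visits. The lower bounds use time-varying demands and hold for all moves that change a bounded number of customers.

The vehicle bound builds on necklace splitting (Alon and West 1986). The closest applications are those of Aharoni et al. (2017) and Alishahi and Meunier (2017), who split the vertices of a colored path fairly with a loss of one vertex per color. These results produce one balanced object. We apply the splitting to an entire sequence of moves and obtain a new sequence with about half the violation. Repeated halving of single sets goes back to Stromquist and Woodall (1985) and Lovász et al. (1986). The supplier bound combines the partial coloring theorem of Lovett and Meka (2015) with a subdivision of the schedules.

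In §2 we define the problem. We prove the upper bounds for the vehicle in §3 and for the supplier in §4. The lower bounds are in §5, and §6 concludes.

## 2. Problem Description

A supplier serves customers $i=1,\dots,n$ in periods $t=1,\dots,H$. Customer $i$ has capacity $U_i$, starts with inventory $I_{i0}\in[0,U_i]$, and consumes $r_{it}\ge0$ in period $t$, after any delivery. Let $U=\max_iU_i$. A *solution* $s$ specifies the periods in which each customer is visited. The order of the visits in a route does not affect feasibility and is ignored.

Put $D_{it}=U_i-I_{i0}+\sum_{u<t}r_{iu}$. Under the OU policy, the quantity $X_{it}(s)$ received by $i$ in periods $1,\dots,t$ equals $D_{iu}$, where $u$ is the last visit not later than $t$. It is $0$ if there is no such visit. The delivery in period $t$ is $x_{it}=X_{it}-X_{i,t-1}$.

A solution is *admissible* if no customer runs out, that is,
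$$X_{it}(s)\ge D_{i,t+1}-U_i\qquad\text{for all } i,t. \tag{1}$$
Inserting a visit preserves admissibility and increases no other delivery. An admissible solution satisfies $D_{it}-U_i\le X_{i,t-1}\le X_{it}\le D_{it}$. Hence, for admissible $s$ and $s'$,
$$0\le x_{it}(s)\le U,\qquad |X_{it}(s)-X_{it}(s')|\le U. \tag{2}$$

Let $Q_t=\sum_ix_{it}$, $X_t=\sum_iX_{it}$, and $X=(X_1,\dots,X_H)$. An admissible solution is *feasible* if $Q_t\le C$ and $X_t\le b_t$ for all $t$. Here $C$ is the vehicle capacity, and $b_t$ is the supplier's starting inventory plus the production available by period $t$. Any nonnegative nondecreasing sequence $(b_t)$ can occur.

A *walk* is a sequence of admissible solutions in which each step inserts or removes one visit. Its *overload* is the largest value of $[Q_t-C]^+$ over all its solutions and periods, and its *stockout* is the largest value of $[X_t-b_t]^+$. Any two admissible solutions are joined by a walk that makes all insertions first and all removals afterward.

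For the lower bounds we use *$k$-walks*, in which a step may change the visits of any $k$ customers arbitrarily. The four simple changes of HAIR (remove, insert, move, swap) are steps of a 2-walk. HAIR may follow such a change with further removals, which we count as separate steps.

## 3. The Vehicle Overload

**THEOREM 1.** *Any two feasible solutions $s,s'$ are joined by a walk with overload at most $9U/2$ and stockout at most $9UH/2$ that uses only visits of $s$ or $s'$.*

We call a pair $j=(i,t)$ a *bead* if $s$ or $s'$ visits $i$ in period $t$. All solutions in this section use only beads. We first describe the two ingredients of the proof.

### 3.1. Splices and Cuts

A *marking* gives each bead a mark $+$, $-$, or $*$, in such a way that no two chronologically consecutive beads of a customer have opposite signs. The *splice* of admissible solutions $P,P'$ under a marking makes the visits of $P$ marked $+$, the visits of $P'$ marked $-$, and a visit at every bead marked $*$.

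**LEMMA 1.** *The splice is admissible. Its delivery at bead $j$ is at most $x_j(P)$, $x_j(P')$, or $U$ when the mark is $+$, $-$, or $*$, respectively.*

PROOF. Consider the beads of one customer in order. After a bead marked $*$, the splice has delivered $D_{it}$ in total, which is at least as much as either solution. A bead marked $+$ is the first bead or follows a bead marked $+$ or $*$. By induction, the splice reaches it having delivered at least as much as $P$. It then takes the same action as $P$, so it delivers at most $x_j(P)$ and its total remains at least that of $P$. The mark $-$ is symmetric. Hence $X_{it}\ge\min\{X_{it}(P),X_{it}(P')\}$ throughout, which gives (1). The bound $U$ follows from (2). □

The next lemma is a known parametrized form of the Borsuk–Ulam theorem (see Schick et al. 2011 for general results). We include a short proof. Let $S^d$ be the unit sphere of $\mathbb R^{d+1}$.

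**LEMMA 2.** *Let $\Phi:S^d\times[0,M]\to\mathbb R^d$ be continuous and odd in its first argument. Then some connected set of zeros of $\Phi$ meets both $S^d\times\{0\}$ and $S^d\times\{M\}$.*

PROOF. Approximate $\Phi$ by a smooth map that is odd in its first argument. Extend it to $S^d\times[-1,M+1]$ so that at both ends it is the restriction of a surjective linear map. Add $Au$, where $u\in S^d$ and $A$ is a small generic matrix. By Sard's theorem, the zeros now form a compact one-dimensional manifold with one antipodal pair of boundary points at each end.

The quotient of this manifold by the antipodal map has exactly two boundary points, which must be joined by an arc. Lifting the arc gives a path from $S^d\times\{0\}$ to $S^d\times\{M\}$ on which $\|\Phi\|$ is as small as we wish. A subsequential Hausdorff limit of such paths is the required set. □

### 3.2. Halving a Walk

PROOF OF THEOREM 1. Assume $s\ne s'$. Define the *excess* of a solution $z$ as
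$$\min_{\lambda\in[0,1]}\ \max_t\ \big[Q_t(z)-(1-\lambda)Q_t(s)-\lambda Q_t(s')\big]^+ .$$
Choose a walk $s=z_0,\dots,z_N=s'$ whose largest excess $E$ is minimum. Its overload is at most $E$, and summing over periods shows that its stockout is at most $EH$. We prove $E\le9U/2$ by constructing another walk.

*The equations.* Let $(P_l,P'_l)$, $l=0,\dots,2N$, be the sequence of pairs
$$(s,z_0),(s,z_1),\dots,(s,z_N),(z_1,s'),\dots,(z_N,s').$$
It leads from $(s,s)$ to $(s',s')$, and one member of each pair has excess $0$. For each bead $j$, put $\delta_j(l)=x_j(P_l)-x_j(P'_l)$, and extend $\delta_j$ to $[0,2N]$ by linear interpolation. Let $J_t$ be the set of beads in period $t$. Each step affects one customer, so (2) gives
$$\sum_{j\in J_t}|\delta_j(\theta)-\delta_j(l)|\le U/2\qquad\text{whenever }|\theta-l|\le 1/2. \tag{3}$$

Represent the beads by closed unit intervals in a segment $[0,\Lambda]$. Place the beads of each customer end to end in chronological order, and leave gaps between customers. Every point then lies in at most one bead of each period.

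Let $d$ be the number of periods with $J_t\neq\emptyset$; the other periods can be ignored. A point $u\in S^d$ divides $[0,\Lambda]$ by $d$ *cuts* into consecutive intervals of lengths $\Lambda u_0^2,\dots,\Lambda u_d^2$. Give each interval the sign of its coordinate, and let $a_j(u)\in[-1,1]$ be the integral of this sign over bead $j$. The function $a_j$ is continuous and odd. Define
$$\Phi_t(u,\theta)=\sum_{j\in J_t}a_j(u)\big(\delta_j(\theta)+\varepsilon_j\big).$$

Given $\varepsilon>0$, we choose the numbers $\varepsilon_j$ with $\sum_j|\varepsilon_j|\le\varepsilon$ and with the following property: for every $\theta$, at most one period $t$ admits signs $a_j\in\{-1,1\}$ such that $\sum_{j\in J_t}a_j(\delta_j(\theta)+\varepsilon_j)=0$. Almost every choice has this property. Indeed, for two given periods and given signs, a failure requires two independent linear forms in $(\varepsilon_j)$ to take a pair of values on a fixed polygonal curve in the plane.

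*Solutions associated with a zero.* Let $\Phi(u,\theta)=0$. Define the marking $\mu(u)$ by giving $*$ to each bead that contains a cut and the sign of $a_j(u)$ to every other bead. By the choice of the $\varepsilon_j$, at least $d-1$ periods have a bead with a cut in its interior. This accounts for $d-1$ distinct cuts, each lying in only one bead. Just one cut remains, so $\mu(u)$ has at most two stars per period.

Consider all markings with at most two stars per period that arise from $\mu(u)$ by replacing zero or more signs with stars. Let $G(u,\theta)$ be the set of splices under these markings of the pairs $(P_l,P_l')$ with $|l-\theta|\le1/2$. Replacing one sign with a star, or changing $l$ by one, changes at most one visit. Thus, any two members of $G(u,\theta)$ are joined by a walk within this set.

For $z\in G(u,\theta)$, Lemma 1 gives
$$\begin{aligned}
Q_t(z)&\le 2U+\sum_{j\in J_t}\Big(\frac{1+a_j(u)}2\,x_j(P_l)+\frac{1-a_j(u)}2\,x_j(P_l')\Big)\\
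&=2U+\frac{Q_t(P_l)+Q_t(P'_l)}2+\frac12\sum_{j\in J_t}a_j(u)\delta_j(l).
\end{aligned}$$
By (3) and $\Phi_t(u,\theta)=0$, the last sum is at most $U/2+\varepsilon$. Hence the excess of $z$ is at most
$$E'=E/2+9U/4+\varepsilon/2 .$$

*Connecting the solutions.* Consider the graph of the admissible solutions with excess at most $E'$, where an edge is an insertion or a removal. Each set $G(u,\theta)$ lies in one component of this graph.

If a zero $(u',\theta')$ is close enough to $(u,\theta)$, then $\mu(u)$ arises from $\mu(u')$ by replacing signs with stars. Moreover, every integer within $1/2$ of $\theta'$ is within $1/2$ of $\theta$. Therefore $G(u,\theta)$ and $G(u',\theta')$ intersect, and the component is locally constant on the zero set of $\Phi$.

By Lemma 2, one component contains both a splice of $(s,s)$ and a splice of $(s',s')$, each with at most two stars per period. The first is $s$ with at most two extra visits per period. Removing these visits leads to $s$ through solutions of excess at most $2U\le E'$, and the same holds for $s'$. Thus $s$ and $s'$ lie in the same component. The minimality of $E$ gives $E\le E'$, and letting $\varepsilon\to0$ yields $E\le 9U/2$. □

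## 4. The Supplier Stockout

**THEOREM 2.** *Any two feasible solutions $s,s'$ are joined by a walk whose overload and stockout are both $O(UH^{1/3})$.*

In this section we scale so that $U=1$. Distances are in the maximum norm, and all implied constants are absolute. We construct a walk on which $X$ stays within $O(H^{1/3})$ of the segment $[X(s),X(s')]$. Because $Q_t=X_t-X_{t-1}$, this proves both bounds.

### 4.1. Cells and Labelings

Fix two admissible solutions $z,z'$. For each customer, scan the periods in order and close a *cell* as soon as it contains a visit of $z$ and a visit of $z'$ to that customer. Attach the leftover periods to the last cell, or let them form the only cell if none was closed.

For a cell $c$ of customer $i$, let $g_c(t)=X_{it}(z')-X_{it}(z)$ for $t\in c$, and $g_c(t)=0$ otherwise. By (2), $|g_c(t)|\le1$. The *variation* of a vector $g$ is $\sum_t|g(t)-g(t-1)|$, with $g(0)=0$. Within a cell, at most one of the two solutions delivers before the closing period, and at most one delivers after it. Thus $g_c$ consists of at most three monotone stretches on $c$, and its variation is at most $12$.

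A *labeling* $\alpha$ assigns a value in $[0,1]$ to each cell, and we write $g(\alpha)=\sum_c\alpha_cg_c$. A *break* is a cell whose value differs from that of the preceding cell of the same customer. For a set $\Gamma$ of cells, $\kappa(\Gamma)$ denotes the largest number of its cells that contain a common period. Note that $\kappa$ is subadditive.

A binary labeling $\beta$ defines a solution $z_\beta$, with $0$ standing for $z$ and $1$ for $z'$. Each customer starts by following the solution named by its first cell. At each break, it changes over at the first visit that the newly named solution makes in that cell. From that visit on, its inventory is exactly that of the new solution. Hence $z_\beta$ is admissible and, by (2),
$$\|X(z_\beta)-X(z)-g(\beta)\|_\infty\le\kappa(\text{breaks of }\beta). \tag{4}$$

A *piece* is a run of consecutive cells of one customer, and its vector is the sum of their vectors. A *family* $\Pi$ is a set of disjoint pieces. We write $\Pi/\Gamma$ for the subdivision of $\Pi$ in which a new piece starts at each cell of $\Gamma$. A family has *order* $j$ if it has at most $8^j$ pieces, each with at most $4^j$ cells.

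**LEMMA 3.** *Let $\Pi$ have $p\ge1$ pieces and $N$ cells, and let $L\ge1$ be an integer. There is a set $\Gamma$ with $\kappa(\Gamma)\le 2p/L+\log_2(2N)$ such that the pieces of $\Pi/\Gamma$ have at most $L$ cells. It contains at most $\lceil \ell/L\rceil$ cells of a piece with $\ell$ cells.*

PROOF. Select every $L$th cell of each piece, with independent uniform offsets. The number $Y_t$ of selected cells containing $t$ satisfies $\mathbb E\,2^{Y_t}\le e^{p/L}$. Thus $Y_t$ exceeds the stated bound with probability at most $1/(2N)$. It suffices to check the at most $N$ periods in which a cell starts. □

### 4.2. Rounding a Labeling

We use the following consequence of the partial coloring theorem of Lovett and Meka (2015). Let $\alpha\in[0,1]^p$, and let finitely many vectors $v_l\in\mathbb R^p$ have thresholds $\tau_l\ge0$ with $\sum_l e^{-\tau_l^2/16}\le p/16$. Then some $\alpha'\in[0,1]^p$ with at most $p/2$ fractional coordinates satisfies $|\langle\alpha'-\alpha,v_l\rangle|\le\tau_l\|v_l\|_2$ for all $l$.

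The next proof is a standard chaining argument, similar to the one used for the discrepancy of permutations (Spencer et al. 2001).

**LEMMA 4.** *Let $g_1,\dots,g_p$ have entries in $[-1,1]$ and variation at most $V$, where $V>0$. For every $\alpha\in[0,1]^p$, some $\alpha'\in[0,1]^p$ with at most $p/2$ fractional coordinates satisfies $\|\sum_l(\alpha'_l-\alpha_l)g_l\|_\infty=O(\sqrt V)$.*

PROOF. Let $w_t=(g_1(t),\dots,g_p(t))$, $w_0=0$, and $\lambda_t=\sum_{u=1}^{t}\|w_u-w_{u-1}\|_1\le pV$. For $h\ge0$, put $\Delta_h=64V/2^h$. Let $\pi_h(t)$ be the smallest $u\ge0$ with $\lfloor\lambda_u/\Delta_h\rfloor=\lfloor\lambda_t/\Delta_h\rfloor$. The map $\pi_h$ takes at most $2^hp/64$ nonzero values, and $\pi_{h-1}(t)=\pi_{h-1}(\pi_h(t))$. We have
$$w_t=w_{\pi_0(t)}+\sum_{h\ge1}\big(w_{\pi_h(t)}-w_{\pi_{h-1}(t)}\big),$$
where only finitely many terms are nonzero.

As $t$ varies, at most $2^hp/64$ distinct nonzero vectors occur at level $h$. For $h\ge1$, each has $\ell_1$-norm at most $\Delta_{h-1}$ and entries in $[-2,2]$, so its $\ell_2$-norm is at most $\sqrt{2\Delta_{h-1}}$. Give the vectors of level $h\ge0$ the threshold $4\sqrt{h\ln4}$. The condition of Lovett and Meka holds because $\sum_{h\ge0}4^{-h}2^hp/64=p/32$. The error in each coordinate is at most $\sum_{h\ge1}4\sqrt{2\Delta_{h-1}h\ln 4}=O(\sqrt V)$. □

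**LEMMA 5.** *Let $\Pi$ have order $j$, and let $\alpha$ be constant on each piece of $\Pi$ and binary outside $\Pi$.*

*(a) There are a binary labeling $\beta$, equal to $\alpha$ outside $\Pi$, and a set $\Gamma$ of at most $8^j/200$ cells, such that $\beta$ is constant on each piece of $\Pi/\Gamma$ and*
$$\|g(\beta)-g(\alpha)\|_\infty+\kappa(\Gamma)=O(2^j).$$

*(b) Suppose that $\alpha=(\beta_0+\beta_1)/2$, where the binary labelings $\beta_0,\beta_1$ are constant and different on each piece of $\Pi$. If $j$ exceeds an absolute constant $j_0$, we can also require that $\beta$ differ from each of $\beta_0,\beta_1$ on at most $|\Pi|/2+8^j/100$ pieces of $\Pi/\Gamma$.*

PROOF. (a) We use induction on $j$. For $j=0$, round the only cell, if any, and take $\Gamma=\emptyset$.

For $j\ge1$, apply Lemma 4 ten times, each time to the pieces that are still fractional. The error is $O(2^j)$, and at most $8^j/1024$ fractional pieces remain. Subdivide them by Lemma 3 with $L=4^{j-1}$. This selects at most four cells per piece, with $\kappa=O(2^j)$, and produces a family of order $j-1$. Apply the induction hypothesis to this family. The errors form a geometric series, and $|\Gamma|\le4\cdot8^j/1024+8^{j-1}/200\le8^j/200$.

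(b) In the first ten applications of Lemma 4, append to the vector of each piece a coordinate equal to the value of $\beta_1-\beta_0$ on that piece. This adds at most $2$ to the variation. The new coordinate ensures that, after these applications, at most $|\Pi|/2+O(2^j)$ pieces have their $\beta_0$-value, and likewise for $\beta_1$. The remaining fractional pieces yield at most $8^j/1024+|\Gamma|\le0.006\cdot8^j$ pieces of $\Pi/\Gamma$. The claim follows for large $j$. □

### 4.3. Construction of the Walk

A break is *inner* to $\Pi$ if it belongs to a piece of $\Pi$ and is not the first cell of that piece.

**LEMMA 6.** *Let the binary labelings $\beta_0,\beta_1$ be equal outside a family $\Pi$ of order $j$ and constant on each of its pieces. They are joined by a sequence of binary labelings that changes one customer at a time and only cells of $\Pi$. For every term $\beta$, the distance of $g(\beta)$ from $[g(\beta_0),g(\beta_1)]$ is $O(2^j)$, and the breaks of $\beta$ inner to $\Pi$ have $\kappa=O(2^j)$.*

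PROOF. For $j\le j_0$, change the pieces one at a time. For $j>j_0$, insert between $\beta_0$ and $\beta_1$ the labeling given by Lemma 5(b), applied to the pieces on which they differ. Do the same for each consecutive pair, using the subdivided pieces, for eight rounds in all.

Each labeling obtained has its vector within $O(2^j)$ of the segment. For each consecutive pair there is a set $\Gamma$ with $\kappa(\Gamma)=O(2^j)$ such that both labelings are constant on the pieces of $\Pi/\Gamma$. They differ on at most $8^j/256+8^j/50\le8^j/40$ of these pieces.

Subdivide the pieces on which they differ by Lemma 3 with $L=4^{j-1}$, and add the selected cells to $\Gamma$. We still have $\kappa(\Gamma)=O(2^j)$. Each piece is split into at most five, so the resulting family $\Pi'$ has order $j-1$, and we join the pair by induction. Every break inner to $\Pi$ then lies in $\Gamma$ or is inner to $\Pi'$. Both bounds therefore grow by $O(2^j)$ from order $j-1$ to order $j$, and the geometric sum proves the lemma. □

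The last ingredient removes the dependence on the number of customers.

**LEMMA 7.** *For $g_1,\dots,g_p\in\mathbb R^H$, there is a sequence of points $\alpha\in[0,1]^p$ from $\mathbf 0$ to $\mathbf 1$ such that each $\sum_l\alpha_lg_l$ lies on the segment $[0,\sum_lg_l]$. Any two consecutive points are equal and binary outside at most $H+1$ coordinates.*

PROOF. Let $\bar g$ be the average of the $g_l$. The points $\mathbf 0$ and $\mathbf 1$ are vertices of the polytope $\{\alpha\in[0,1]^p:\sum_l\alpha_l(g_l-\bar g)=0\}$. Join them by a path of edges. Since there are $H$ equations, at most $H+1$ coordinates are fractional in the relative interior of an edge. □

PROOF OF THEOREM 2. Let $j$ be the least integer with $8^j\ge2(H+1)$, so that $2^j=O(H^{1/3})$. By Lemma 3, the cells of any $H+1$ customers can be divided into pieces of at most $4^j$ cells by a set $\Gamma_0$ with $\kappa(\Gamma_0)=O(2^j)$.

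*Few customers.* Let $z,z'$ be admissible solutions that differ for at most $H+1$ customers. Divide the cells of these customers as above, and apply Lemma 7 to the pieces. Round each point of the sequence by Lemma 5(a), applied to its fractional pieces.

Two consecutive rounded labelings agree outside at most $H+1$ pieces. Subdividing these pieces by the two sets $\Gamma$ gives at most $H+1+8^j/100\le8^j$ pieces, on each of which both labelings are constant. We join the two labelings by Lemma 6. The breaks of every labeling used lie in $\Gamma_0$, in the two sets $\Gamma$, or among the inner breaks of Lemma 6. By (4), the vectors $X$ of the corresponding solutions are within $O(2^j)$ of $[X(z),X(z')]$.

Consecutive solutions differ for one customer. We join them by insertions followed by removals, which by (2) adds at most $1$ to the distance.

*The general case.* Form the cells of $s,s'$, and apply Lemma 7 with one piece per customer. For each point of the sequence, divide the cells of its at most $H+1$ fractional customers as above. Consider the polytope of all values in $[0,1]$ on the new pieces that give the same vector $g$, and move to a vertex. This leaves at most $H$ fractional pieces, which we round by Lemma 5(a).

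By (4), we obtain a sequence of admissible solutions from $s$ to $s'$ whose vectors $X$ are within $O(2^j)$ of $[X(s),X(s')]$. Consecutive solutions differ for at most $H+1$ customers, and the first case joins them. □

## 5. Lower Bounds

Throughout this section, $k\ge1$ is fixed.

### 5.1. The Vehicle

**THEOREM 3.** *For every $\varepsilon>0$, there is an instance with $H=2$ and two feasible solutions such that every $k$-walk between them has overload at least $(1/2-\varepsilon)U$.*

PROOF. Take $p$ large customers of capacity $p+1$ and $p+1$ small customers of capacity $p$. Set $I_{i0}=r_{i1}=0$, $r_{i2}=U_i$, $C=p(p+1)$, and $b_1=b_2=2C$. Every admissible solution has $Q_1+Q_2=2C$.

Serving the large customers in one period and the small customers in the other gives two feasible solutions. On a $k$-walk between them, the number $a$ of large customers visited in period 1 satisfies $|a-p/2|\le k/2$ at some point. Since $Q_1-C\equiv a\pmod p$, one period is then overloaded by at least $(p-k)/2$. Take $p$ large. □

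### 5.2. A Random Assignment

Let $N=N_1\cup N_2$, where $N_1,N_2$ are disjoint sets of size $\nu$. Consider arrays $\xi=(\xi_{ij})$ of signs, with $i\in N$ and $j=1,\dots,R$. A *sign change* is a pair $(i,j)$ with $\xi_{ij}\ne\xi_{i,j+1}$. An array is *mixed* if the number of $i\in N_1$ with $\xi_{i1}=1$ lies in $[\nu/4,3\nu/4]$.

**LEMMA 8.** *There are a constant $c>0$ and a positive integer $c_0$ with the following property. Let $q,m\ge c_0$ be integers, $\nu=qm$, and $R=c_0q$. Then there are maps $\varphi_1,\dots,\varphi_R:N\to\{1,\dots,2m\}$ such that:*

*(a) each set $\varphi_j^{-1}(u)$ contains equally many elements of $N_1$ and $N_2$, and at most $q$ of each;*

*(b) every mixed array with at most $c\nu$ sign changes satisfies*
$$F(\xi):=\sum_{j=1}^R\sum_{u=1}^{2m}\Big|\sum_{i\in\varphi_j^{-1}(u)}\xi_{ij}\Big|\ \ge\ cRm\sqrt q .$$

PROOF. Divide $N_1$ into $m$ groups of size $q$. For each $j$, independently choose a uniform perfect matching between $N_1$ and $N_2$, and give each matched pair $e$ an independent uniform sign $\omega_e$. Let $M_{jg}$ be the set of pairs of matching $j$ that meet group $g$. The map $\varphi_j$ sends both members of $e\in M_{jg}$ to $2g-1$ if $\omega_e=1$, and to $2g$ otherwise. Then (a) holds. Also, $F(\xi)\ge\|\xi\|$ for the seminorm
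$$\|\zeta\|=\sum_{j,g}\Big|\sum_{e=\{i,i'\}\in M_{jg}}\omega_e(\zeta_{ij}+\zeta_{i'j})\Big|.$$

*Arrays without sign changes.* Fix a mixed array of this kind, and call a pair *concordant* if its members have equal signs. The partners of the positive elements of $N_1$ form a uniform subset of $N_2$ of a given size in $[\nu/4,3\nu/4]$. There are at least $2^{\nu/2}$ such subsets. The number of concordant pairs is the Hamming distance between this subset and the set of negative elements of $N_2$. It is therefore less than $\nu/32$ with probability at most $(32e)^{\nu/32}2^{-\nu/2}\le2^{-\nu/4}$.

Except with probability $2^{R-\nu R/8}$, at least half of the matchings have $\nu/32$ or more concordant pairs. In that case, at least $Rm/128$ of the sets $M_{jg}$ contain $q/128$ or more concordant pairs.

Condition on such matchings. The inner sums for these sets are independent. By the central limit theorem, there is an absolute $\gamma>0$ such that, for large $q$, each is less than $\gamma\sqrt q$ in absolute value with probability at most $1/16$. The probability that this happens for at least half of them is at most $2^{-Rm/128}=2^{-c_0\nu/128}$.

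Put $a=\gamma/(14\cdot256)$. For large $c_0$, a union bound over at most $4^\nu$ arrays shows that, with probability at least $3/4$,
$$\|\xi\|\ge14aRm\sqrt q\quad\text{for all mixed arrays without sign changes.} \tag{5}$$

*Corrections.* For $h\ge0$, divide each row into consecutive segments of length $2^h$, the last one possibly shorter. Suppose that $\rho=R/2^h>1$ and $c\le1$. Let $Z_h$ be the set of arrays with entries in $\{0,\pm2\}$ that are constant on each segment and nonzero on at most $c\nu$ segments. There are at most $4\nu\rho$ segments, so $|Z_h|\le(8e\rho)^\nu$.

Fix the matchings and $\zeta\in Z_h$. Then $\|\zeta\|$ is the maximum of $2^{Rm}$ linear forms in the $\omega_e$, each with squared coefficients summing to at most $8c\nu R/\rho$. Hoeffding's inequality and $\nu\le Rm$ give
$$\Pr\Big[\max_{\zeta\in Z_h}\|\zeta\|>aRm\sqrt q\,\rho^{-1/4}\Big]\le\Big(16e\rho\,e^{-a^2\sqrt\rho/(16c)}\Big)^{Rm}.$$
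For a small absolute $c\le7a$, these probabilities sum over $h$ to less than $1/4$. Fix an outcome in which (5) holds and none of these events occurs.

Let $\xi$ be as in (b). Obtain $\xi^h$ by replacing the entries of each segment of length $2^h$ with the first entry of that segment. Then $\xi^0=\xi$, and $\xi^h-\xi^{h+1}\in Z_h$ when $2^h<R$. Once $2^h\ge R$, the array $\xi^h$ is mixed and has no sign change. Since $\sum_h\rho^{-1/4}\le(1-2^{-1/4})^{-1}<7$, the triangle inequality gives $\|\xi\|\ge7aRm\sqrt q$. □

### 5.3. The Supplier

In both constructions below, each admissible solution determines a sign array, whose row $i$ depends only on the visits to customer $i$. On $N_1$, the first column is entirely positive for $s$ and entirely negative for $s'$. Hence, when $\nu\ge2k$, every $k$-walk from $s$ to $s'$ contains a solution $z$ with a mixed array. We denote the stockout of the walk by $\sigma$. The horizon can always be extended by periods without demand.

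**THEOREM 4.** *For all sufficiently large $H$, there is an instance with two feasible solutions such that every $k$-walk between them has stockout $\Omega(UH^{1/3})$, whatever its overload.*

PROOF. Apply Lemma 8 with $q=m^2$. The horizon consists of $2R+1$ layers of $2m$ periods, so $H=\Theta(m^3)$. Each customer $i\in N$ has $U_i=2$ and $I_{i0}=1$. It consumes one unit in a single period $v_{il}$ of each layer $l$. This period has position $\varphi_j(i)$ in layers $2j$ and $2j+1$, and position $\varphi_1(i)$ in layer 1.

Solution $s$ visits $i$ at $v_{il}$ for even $l$ if $i\in N_1$, and for odd $l$ if $i\in N_2$. Solution $s'$ exchanges the roles of $N_1$ and $N_2$. Each delivery is one unit in layer 1 and two units afterward. By Lemma 8(a), the two solutions have equal loads. They are feasible for $b_t=X_t(s)$ and large $C$.

Let $w_{il}=1$ if $z$ visits $i$ in $(v_{i,l-1},v_{il}]$, and $w_{il}=0$ otherwise, with $v_{i0}=0$ and $w_{i0}=1$. The sign array is $\xi_{ij}=2w_{i,2j}-1$. Admissibility implies
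$$d_{il}:=w_{il}+w_{i,l+1}-1\in\{0,1\},\qquad l=1,\dots,2R .$$
For $s$, all these numbers are zero.

Let $l(i,t)$ be the largest $l$ with $v_{il}\le t$. The inventory of $i$ at the end of period $t$ is at least $w_{i,l(i,t)}$, with equality for $s$. Consequently,
$$e_t:=\sum_i\big(w_{i,l(i,t)}(z)-w_{i,l(i,t)}(s)\big)\le X_t(z)-X_t(s)\le\sigma .$$
Adding this inequality for the last periods of layers $l$ and $l+1$ gives $\sum_id_{il}\le2\sigma$. Since $w_{i,2j+2}-w_{i,2j}=d_{i,2j+1}-d_{i,2j}$, the array has at most $4R\sigma$ sign changes.

Now let $t$ belong to layer $2j$ or be the period just before it. Then $l(i,t+2m)=l(i,t)+1$ for every $i$, so $e_t+e_{t+2m}=\sum_id_{i,l(i,t)}\ge0$. Thus $|e_t|\le\sigma$. If $t$ has position $u$ in layer $2j$, Lemma 8(a) gives
$$e_t-e_{t-1}=\sum_{i\in\varphi_j^{-1}(u)}(\xi_{ij}-d_{i,2j-1}).$$
It follows that $F(\xi)\le R(4m\sigma+2\sigma)\le6Rm\sigma$. By Lemma 8(b), either $4R\sigma>c\nu$ or $6\sigma\ge c\sqrt q$. In both cases $\sigma=\Omega(m)$. □

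The same construction proves the claim in §1 about switching whole schedules. Take $m=c_0$ and $q=\Theta(H)$. If every customer always has its schedule from $s$ or from $s'$, there are no sign changes, and $\sigma\ge c\sqrt q/6=\Omega(U\sqrt H)$.

We finally show that the stockout in Theorem 1 has the best possible order when the overload is a constant multiple of $U$.

**THEOREM 5.** *For every $K\ge0$ there is $c_K>0$ with the following property. For all sufficiently large $H$, there is an instance with two feasible solutions such that every $k$-walk between them with overload at most $KU$ has stockout at least $c_KUH$.*

PROOF. Fix $q\ge c_0$ with $c\sqrt q\ge8(K+1)+2$, and put $R=c_0q$ and $U=2qR$. These numbers depend only on $K$. Apply Lemma 8 with $m$ large. The horizon consists of $R$ rounds. Round $j$ has an opening period, then $2m$ *tight* periods, and then a closing period $v_j$. Let $u_{ij}$ be its tight period in position $\varphi_j(i)$.

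All customers have capacity $U$ and start full. In round $j$, customer $i\in N$ consumes $U-j$ in period $u_{ij}-1$, one unit in period $u_{ij}$, and $j$ units in period $v_j$. Within the round, $D_{it}$ therefore equals $(j-1)(U+1)$ before $u_{ij}$, equals $jU-1$ at $u_{ij}$, and equals $jU$ afterward.

Set $C=\nu U$. For a tight period $t$ of round $j$, let $2p_t\le2q$ be the number of customers $i\in N$ with $u_{ij}=t$. Add $\nu-p_t$ auxiliary customers that consume $U$ in each of periods $t-1$ and $t$. Each must receive exactly $U$ in period $t$, which leaves capacity $p_tU$ for the others.

Solution $s$ visits the customers of $N_1$ in the periods $u_{ij}$, those of $N_2$ in the periods $v_j$, and the auxiliary customers only when forced. Solution $s'$ exchanges the roles of $N_1$ and $N_2$. Both satisfy (1) and respect $C$, and their loads are equal. We set $b_t=X_t(s)$.

*Sign changes.* For $z$ and $i\in N$, condition (1) gives $X_{i,v_j}>(j-1)(U+1)$. Hence $X_{i,v_j}$ is either $jU-1$ or $jU$. Set $\xi_{ij}=1$ in the first case and $\xi_{ij}=-1$ in the second. If $\xi_{ij}=1$, then $i$ receives at least $U-j$ in period $u_{ij}$, and $X_{i,v_j-1}=jU-1$.

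In all cases, (1) gives $X_{i,v_j-1}\ge(j-1)U$. If $j\ge2$ and $\xi_{i,j-1}=1$, this forces a visit in round $j$ before $v_j$, and then $X_{i,v_j-1}\ge(j-1)U+1$.

Let $A_j$ be the number of positive entries in column $j$. Let $S_j$ be the number of rows that are positive in column $j-1$ and negative in column $j$, with $S_1=0$. The auxiliary customers have received at least as much under $z$ as under $s$ at all times. The supplier constraints at $v_j$ and $v_j-1$ thus give
$$\nu-A_j\le\sigma,\qquad (U-1)(A_j-\nu)+S_j\le\sigma .$$
Hence $|A_j-\nu|\le\sigma$ and $S_j\le U\sigma$. There are $2S_j+A_j-A_{j-1}$ sign changes between columns $j-1$ and $j$, so there are at most $2(U+1)R\sigma$ in total.

*Loads.* For a tight period $t$ of round $j$, let $a_t\le2q$ be the number of customers with $u_{ij}=t$ and $\xi_{ij}=1$. The limit on the overload gives $a_t(U-R)\le(p_t+K)U$. Since $U=2qR$, we get $a_t\le p_t+K+1$.

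Each inner sum in $F(\xi)$ is therefore at most $2(K+1)$. The inner sums of round $j$ add up to $2(A_j-\nu)\ge-2\sigma$. It follows that
$$F(\xi)\le R\big(8m(K+1)+2\sigma\big).$$
By Lemma 8(b) and the choice of $q$, either $2(U+1)R\sigma>cqm$ or $\sigma\ge m$. Since $H=R(2m+2)$ and $q,R,U$ depend only on $K$, the theorem follows. □

## 6. Conclusions

We have determined, up to constant factors, how much infeasibility is needed in the worst case to connect the feasible solutions of the single-vehicle IRP under the OU policy. The two constraints relaxed in HAIR behave differently. For the vehicle, an allowance of four and a half times the largest customer capacity always suffices. For the supplier, the allowance must grow as the cube root of the horizon, and linearly if the vehicle allowance is a fixed multiple of $U$.

These results do not imply that a search guided by cost will find the walks. In particular, the proof of Theorem 1 gives no polynomial bound on the number of moves. It remains open whether a walk with overload $O(U)$ can be found in polynomial time, what the best constant in Theorem 1 is, and how the stockout depends on the overload between the regimes of Theorems 1 and 2.
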